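# Learning Multi-Head Softmax Attention from Token Queries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer can be learned from its outputs if the learner may feed it arbitrary real vectors. A deployed model accepts only tokens, and for token queries no algorithm polynomial in the number of heads has been known. We give one. It draws unlabeled prompts, splices pairs of them, and queries the spliced prompts in a single round, with inverse-polynomial accuracy. It then predicts the output on new prompts without further queries. The guarantee holds for every distribution of prompts, all embeddings and attention scores of any size, and the heads may be arbitrarily similar. The proof writes the softmax denominator as a Laplace integral. This shows that across every cut of the prompt, the layer is within $\eta$ of a matrix whose rank is polylogarithmic in $1/\eta$. The same method learns mixtures of $k$ multinomial logits in time polynomial in $k$, and single-head transformers with a ReLU network of any width. We also show that both the sample and the queries are needed, and that one ReLU on top of many heads makes the problem as hard as learning DNF.

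## 1 Introduction

Model extraction asks how much of a model can be reproduced from its answers to chosen inputs. The question determines what an interface to a language model gives away (Carlini et al., 2024). Its basic case for transformers is one layer of softmax attention.

**Queries with real vectors.** Bhattamishra et al. (2026) recover one attention head of width $d$ from $O(d^2)$ queries and discuss the multi-head case. Kim and Kim (2026) recover several heads by rational interpolation. Both algorithms choose the *embedding vectors* of their queries, for example sums of basis vectors.

**Queries with tokens.** The user of a language model chooses only a string over a finite vocabulary. The embeddings are fixed and hidden, so these probes cannot be formed. Golowich et al. (2025) learn from token queries, but they assume that the model's logits form a matrix of approximately low rank, and support the assumption by experiments. This leaves a basic question open: *can a multi-head attention layer be learned from token queries in polynomial time?* The difficulty is that each head divides by its own normalization term, which depends on every token of the prompt.

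**This paper.** We answer the question positively. We start from an idea that Lyu and Peng (2026) use to compute Data Shapley values of weighted nearest neighbor regression. They write a negative power of a total weight $A$ as an integral of $e^{-tA}$, which factors over the points, and evaluate the integral with few quadrature nodes. An attention head is also a weighted average. For it, the same factorization separates the beginning of a prompt from its end, and so bounds a matrix rank. Table 1 compares our results with earlier ones.

**Table 1.** Learning attention with $H$ heads: earlier results (first four rows) and ours (last three). Our algorithms predict the output and do not recover the parameters.

| Target | Access | Guarantee | Source |
|---|---|---|---|
| One head | Real-vector queries | Parameters | Bhattamishra et al. |
| $H$ heads | Real-vector queries | Parameters, equal heads merged | Kim and Kim |
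| $H$ non-degenerate heads | Random $\pm1$ inputs | Time exponential in a power of $H$ | Chen and Li (2025) |
| Low logit rank, assumed | Token queries | Polynomial time, on the model's own text | Golowich et al. |
| Any $H$ heads | Token queries, sample | Polynomial time, any distribution | Theorem 2 |
| Mixture of $k$ logits | Sampled choices, sample | Polynomial time, any distribution | Corollary 2 |
| One head and a ReLU network | Token queries, sample | Polynomial time, any distribution | Theorem 3 |

**Low rank (Section 3).** Arrange the outputs of the layer in a matrix indexed by prefixes and suffixes. Its exact rank can be exponential. We show that it is entrywise within $\eta$ of a matrix of polynomial rank, and that this rank grows only as $\log^2(1/\eta)$.

**Learning in polynomial time (Section 4).** We learn every function on strings of length $n$ that is within $\eta$ of rank $r$ across each cut, with error $O(nr\eta)$. For attention this product tends to zero with $\eta$. To our knowledge, the result is the first algorithm for token queries that is polynomial in the number of heads.

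**A ReLU network after the head (Section 5).** With ReLU units the rank grows as $\eta^{-2/3}$, which is still slow enough.

**Limits of learning from tokens (Section 6).** Accuracy on every prompt takes exponentially many queries. Learning without queries is as hard as learning juntas. A ReLU unit that reads many heads is as hard to learn as DNF.

## 2 Preliminaries

**Attention layers.** A prompt is a string $x\in\Sigma^n$ over a vocabulary of $q$ tokens, with $n,q\ge2$. For every position $j$ and all tokens $a,b$, head $h$ has a weight $w_h(j,a,b)\ge0$ and a value $v_h(j,a,b)\in[-1,1]$. They apply when position $j$ holds $a$ and the last token is $b$. The output at the last position is

$$
f(x)=\sum_{h=1}^H\frac{R_h(x)}{A_h(x)},\qquad A_h(x)=\sum_{j=1}^n w_h(j,x_j,x_n),\qquad R_h(x)=\sum_{j=1}^n w_h(j,x_j,x_n)\,v_h(j,x_j,x_n), \tag{1}
$$

with $0/0=0$. We write $N=Hnq^2$ for the number of weights.

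In a transformer, a weight is the exponential of an attention score, or zero under a mask. Since (1) allows arbitrary weights, it covers every embedding dimension and both absolute and relative position encodings. The normalized weights sum to one, so a bias or a residual connection can be absorbed into the values. Larger values are handled by rescaling.

**Learning from tokens.** The learner knows $n$, $\Sigma$ and an upper bound $H$ on the number of heads. It receives unlabeled prompts from an unknown distribution $\mathcal D$. A *token query with tolerance $\eta$* names a prompt $x$ and returns any number within $\eta$ of $f(x)$, written with $O(\log(H/\eta))$ bits. The learner outputs a hypothesis $\hat f$ that runs in polynomial time and makes no queries. The hypothesis is *$(\varepsilon,\alpha)$-accurate* if

$$
\Pr_{x\sim\mathcal D}\bigl[\,|\hat f(x)-f(x)|>\varepsilon\,\bigr]\le\alpha .
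$$

The learner may fail with probability $\delta$. All of $\varepsilon,\alpha,\delta,\eta$ lie in $(0,1)$, and a tilde on $O$ or $\Theta$ hides powers of $\log(N/(\varepsilon\alpha\delta))$.

**Rank across a cut.** A function $f:\Sigma^n\to\mathbb R$ has *$\eta$-rank at most $r$* if for every cut $1\le i<n$ there is a matrix $M_i$ of rank at most $r$ with

$$
|f(uz)-M_i(u,z)|\le\eta\qquad\text{for all }u\in\Sigma^i,\ z\in\Sigma^{n-i}.
$$

The matrices of different cuts need not be related.

## 3 Attention Has Low Rank Across Every Cut

How much must be known about a prefix to predict the output for every suffix? Fix one head, one cut and the last token. Then $A=A'+A''$ and $R=R'+R''$, where $A',R'$ depend on the prefix and $A'',R''$ on the suffix.

**Exact rank fails.** Functions of small exact rank can be learned as multiplicity automata (Beimel et al., 2000), but attention is not among them. For example, let $\Sigma=\{0,1\}$ and $n=2k+1$. Give position $j<n$ the weight $2^jx_j$ and the value $0$, and give the last position weight and value $1$. Across cut $k$, the output is the reciprocal of a sum of two numbers, each taking $2^k$ values. This is a Cauchy matrix of rank $2^k$.

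**Rounding is too coarse.** Grouping the prefixes by $A'$, rounded to relative accuracy $\eta$, gives a rank bound $r$ proportional to $1/\eta$. The error of our learner is proportional to $r\eta$, so finer rounding gains nothing.

**Separating the prefix from the suffix.** Following Lyu and Peng (2026), we move the normalization term into an exponent:

$$
\frac RA=\int_0^\infty (R'+R'')\,e^{-tA'}\,e^{-tA''}\,dt .
$$

For each $t$, the integrand is a matrix of rank at most two. It remains to use few values of $t$.

**Lemma 1.** *Let $0<\gamma\le1$ and $\lambda=\log(24/\gamma)$, and call the numbers $e^{l/\lambda}$, $l\in\mathbb Z$, nodes. Let $A>0$, and let $T$ be any set of nodes that contains every node $t$ with $\gamma/6\le tA\le3\lambda$. Then*

$$
\Bigl|\frac A\lambda\sum_{t\in T}t\,e^{-tA}-1\Bigr|\le\gamma .
$$

In words, only the nodes near $1/A$ are needed, and further nodes do no harm. This lets us allow unbounded scores. The total $A$ is within a factor $n$ of the largest weight in the prompt, and that weight is one of at most $nq$ numbers. So $nq$ short windows of nodes serve all prompts, however far apart the windows lie.

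**Theorem 1.** *Every attention layer has $\eta$-rank $O\bigl(N\log^2(N/\eta)\bigr)$.*

Appendix B proves both statements. The learner never computes the nodes. It uses only the bound on the rank.

## 4 Learning in Polynomial Time

The algorithm has three ingredients: a table of queries (Section 4.1), a guarantee that the sample spans most prompts (Section 4.2), and a linear program that makes the prediction (Section 4.3). Section 4.4 gives two applications. Until Theorem 2, $f$ is any function of $\eta$-rank at most $r\ge1$, and $B=\lceil\sqrt{2r}\rceil$.

### 4.1 A Table of Splices

Draw prompts $y^1,\dots,y^m$ from $\mathcal D$ and query every *splice*

$$
y^s_{<i}\;a\;y^t_{>i},\qquad s,t\le m,\quad i\le n,\quad a\in\Sigma .
$$

For example, splicing "the cat sat down" and "a dog ran off" at position 3 with the token "fell" gives "the cat fell off". These $nqm^2$ queries are the only ones, and none depends on the answer to another.

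### 4.2 The Sample Spans Most Prompts

Call a prompt $x$ *covered* if two conditions hold at every cut $i$. The row of $x_{\le i}$ in $M_i$ is a linear combination of the rows of the $y^s_{\le i}$. The column of $x_{>i}$ is a linear combination of the columns of the $y^t_{>i}$. In both combinations, the coefficients must have $\ell_1$ norm at most $B$.

**Lemma 2.** *There is an absolute constant $C$ such that, for $m=\lceil C\,\frac{nr}{\alpha}\log\frac{nr}{\alpha\delta}\rceil$, with probability at least $1-\delta$ the covered prompts have mass at least $1-\alpha$ under $\mathcal D$.*

The lemma needs no lower bound on the singular values of $M_i$. For this reason the heads may be arbitrarily close to each other.

### 4.3 One Linear Program for All Cuts

To predict $f(x)$, we replace longer and longer prefixes of $x$ by combinations of sample prefixes. Solving for these combinations one cut at a time could multiply the error at each step. As Golowich et al. (2025) do, we solve for all of them together.

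For $c\in\mathbb R^m$ and $z\in\Sigma^{n-i}$, let

$$
F_i(c,z)=\sum_{s=1}^m c_s\,f(y^s_{\le i}\,z),
$$

and let $\tilde F_i$ be the same sum with the answers in the table in place of $f$. Put $c^0=(1,0,\dots,0)$, so that $F_0(c^0,x)=f(x)$. On input $x$, the hypothesis looks for $c^1,\dots,c^{n-1}\in\mathbb R^m$ with

$$
\|c^i\|_1\le B,\qquad \bigl|\tilde F_{i-1}(c^{i-1},\,x_i\,y^t_{>i})-\tilde F_i(c^i,\,y^t_{>i})\bigr|\le6B\eta\qquad(1\le i<n,\ t\le m). \tag{2}
$$

It returns $\hat f(x)=\tilde F_{n-1}(c^{n-1},x_n)$, or $0$ if there is no solution. Every number used here is in the table, and (2) is a linear program of polynomial size.

**Proposition 1.** *If $x$ is covered, then (2) has a solution, and every solution gives $|\hat f(x)-f(x)|\le48\,nr\eta$.*

In words, the errors of the cuts add up instead of multiplying. The covered rows make the program feasible. The covered columns extend its constraints from the sample suffixes to the suffixes of $x$. Together with Theorem 1, this gives our main result.

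**Theorem 2.** *For every attention layer (1) and every distribution $\mathcal D$, the algorithm returns an $(\varepsilon,\alpha)$-accurate hypothesis with probability at least $1-\delta$. It uses $m=\tilde O(nN/\alpha)$ unlabeled prompts and $nqm^2$ non-adaptive token queries of tolerance $\tilde\Theta(\varepsilon/(nN))$. Its running time, and that of the hypothesis, are polynomial in $H$, $n$, $q$, $1/\alpha$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.*

**Relation to earlier algorithms.** Tables of prefixes and suffixes are standard in automata learning, and the joint linear program comes from Golowich et al. (2025). New here are the rank bound for attention with arbitrary scores and an analysis that holds for every distribution, with one round of queries and an error linear in $r$.

### 4.4 Language Models and Choice Models

**Next-token distributions.** A one-layer attention-only language model predicts $p(b\mid x)\propto\exp(Vf_b(x))$, where $V\ge1$ and each $f_b$ has the form (1).

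**Corollary 1.** *Suppose that token queries return the log-probabilities of such a model. From these queries and unlabeled prompts, with probability at least $1-\delta$, one can learn $p(\cdot\mid x)$ within total variation distance $\varepsilon$ on prompts of mass at least $1-\alpha$. The time and the inverse tolerance are polynomial in $H,n,q,V,1/\varepsilon,1/\alpha$ and $\log(1/\delta)$.*

**Mixed logit.** In a mixture of $k$ multinomial logits with mixing probabilities $\pi_h$ and weights $u_{hj}>0$, item $j$ is chosen from a slate $S\subseteq\{1,\dots,n\}$ containing it with probability

$$
p(j\mid S)=\sum_{h=1}^k\pi_h\,\frac{u_{hj}}{\sum_{l\in S}u_{hl}} .
$$

A query offers a slate and observes one sampled choice.

**Corollary 2.** *Consider any such mixture and any distribution of slates. From sample slates and queries, with probability at least $1-\delta$, one can learn $p(\cdot\mid S)$ within $\ell_1$ distance $\varepsilon$ on slates of mass at least $1-\alpha$. The time is polynomial in $n,k,1/\varepsilon,1/\alpha$ and $\log(1/\delta)$.*

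## 5 A ReLU Network After the Head

Bhattamishra et al. (2026) also study one head followed by a two-layer ReLU network. They reduce this problem, with real-vector queries, to an assumed learner for the network. We learn the model from tokens, with no condition on the network beyond a bound on its size and scale.

Each hidden unit applies $y_+=\max(y,0)$ to a weighted average. After rescaling, the model therefore has the form

$$
f(x)=\sum_{h=1}^H a_h\Bigl(\frac{R_h(x)}{A_h(x)}\Bigr)_+,\qquad |a_h|\le1, \tag{3}
$$

where $H$ now counts the hidden units. We allow each unit its own attention weights. A skip connection is covered because $y=y_+-(-y)_+$.

**The idea.** Since $(R/A)_+=R_+/A$, Lemma 1 still removes the denominator. What remains is the kernel $(R'+R'')_+$.

**Lemma 3.** *For $0<\gamma\le1$, the kernel $(a+b)_+$ on $[-1,1]^2$ is uniformly within $\gamma$ of a kernel of rank $O\bigl(\gamma^{-2/3}\log^3(2/\gamma)\bigr)$.*

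The rank is now a power of the inverse accuracy, so it matters that Proposition 1 loses only one factor of $r$. The product $r\eta$ is of order $\eta^{1/3}$, up to logarithms.

**Theorem 3.** *For every function (3) and every distribution $\mathcal D$, the algorithm of Section 4, with $r=\tilde O(n^2N^5/\varepsilon^2)$ and tolerance $\tilde\Theta(\varepsilon^3/(n^3N^5))$, returns an $(\varepsilon,\alpha)$-accurate hypothesis with probability at least $1-\delta$. Its running time is polynomial in $H,n,q,1/\varepsilon,1/\alpha$ and $\log(1/\delta)$.*

With equal attention weights, this includes two-layer ReLU networks on $\{0,1\}^n$ with polynomially bounded real parameters.

## 6 Limits of Learning from Tokens

Could the sample or the queries be dropped, or could a ReLU unit read several heads? One construction answers all three questions.

**Theorem 4.** *Let $\Sigma=\{0,1\}$ and $\eta\le1/4$. The following hold even for layers whose weights lie in $[1,Hn/\eta]$.*

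1. *Suppose an algorithm makes at most $Q$ token queries and, for every one-head layer, is within $1/4$ on all prompts with probability at least $2/3$. Then $Q\ge2^{n-1}-1$.*
2. *A polynomial-time learner for (1) that sees only random prompts, labeled within $\eta$, would learn $k$-juntas from random examples in time polynomial in $n$ and $2^k$.*
3. *A polynomial-time learner with token queries for the functions $(1-f)_+$, with $f$ as in (1), would learn DNF formulas with membership queries under every distribution.*

The known algorithms for juntas take time $n^{\Omega(k)}$ (Valiant, 2015). For part 3, membership queries do not help in predicting DNF if one-way functions secure against polynomial-size circuits exist (Angluin and Kharitonov, 1995). Without queries, DNF is hard to learn if local pseudorandom generators with polynomial stretch exist (Daniely and Vardi, 2021). Under these two assumptions, Theorems 2 and 3 cannot be merged into a polynomial algorithm for a full multi-head transformer block.

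## 7 Conclusion

A Laplace integral for the softmax denominator shows that attention has low approximate rank across every cut. This makes every multi-head layer learnable in polynomial time from spliced prompts. The polynomials are large, the hypothesis is a linear program and not an attention layer, and we have run no experiments. We leave open the case of a ReLU network over a constant number of heads greater than one.

## Appendix A. Related Work

**Low-rank sequence models.** Beimel et al. (2000) learn functions of small exact rank from exact answers. Liu and Moitra (2025) learn language models whose probabilities have low rank, and Golowich et al. (2025) those whose logits approximately do. Reconstructing a tensor from splices is the principle of cross approximation (Oseledets and Tyrtyshnikov, 2010).

**Exponential sums.** Approximating $1/A$ by a short sum of exponentials, and using it to separate variables, is classical (Braess and Hackbusch, 2005). Lemma 1 is the trapezoidal rule analyzed by Beylkin and Monzón (2010). We prove the form that we need. Its use on the normalization term of a weighted average follows Lyu and Peng (2026), whose number of nodes grows with the logarithm of the range of the weights. The windows of Section 3 remove that dependence.

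**Other tools.** Lemma C.1 constructs a volumetric spanner (Hazan and Karnin, 2016) by a determinant exchange, as in Bhaskara et al. (2023). Lattimore et al. (2020) use related designs to limit the amplification of errors to $O(\sqrt r)$. Lemma 2 is a sample compression argument (Littlestone and Warmuth, 1986). Lemma 3 uses the multiscale method behind the width estimates of Kashin (1977).

**Choice models.** Chierichetti et al. (2018) learn a uniform mixture of two logits from exact choice probabilities. Oh and Shah (2014) treat larger mixtures under non-degeneracy conditions. Chierichetti et al. (2026) learn a single logit on all slates. Corollary 2 allows every mixture, and its guarantee is for most slates of a given distribution.

## Appendix B. Proofs for Section 3

**Proof of Lemma 1.** Let $g(s)=\exp(s-e^s)$. The node $t$ contributes $g(\log(tA))/\lambda>0$ to the sum. The function $g$ is a Schwartz function, and $\int g(s)e^{-\mathrm i\omega s}\,ds=\Gamma(1-\mathrm i\omega)$. With $y=\pi|\omega|$,

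$$
|\Gamma(1-\mathrm i\omega)|^2=\frac y{\sinh y}\le(1+2y)e^{-y}\le4e^{-2|\omega|}.
$$

By Poisson summation, the sum over *all* nodes is $\sum_{k\in\mathbb Z}\Gamma(1-2\pi\mathrm ik\lambda)\,A^{2\pi\mathrm ik\lambda}$. It differs from $1$ by at most

$$
4\sum_{k\ge1}e^{-2\pi k\lambda}\le8e^{-\lambda}=\gamma/3 .
$$

The nodes with $tA<\gamma/6$ contribute at most the geometric sum

$$
\frac\gamma6\cdot\frac{1/\lambda}{1-e^{-1/\lambda}}\le\frac\gamma3 .
$$

Since $g$ decreases on $[0,\infty)$ and $1/\lambda<\log3$, the nodes with $tA>3\lambda$ contribute at most $\int_{\log\lambda}^\infty g=e^{-\lambda}\le\gamma/3$. Every node outside $T$ belongs to one of these two groups. ∎

**Proof of Theorem 1.** Put $\gamma=\eta/H$, and fix a head $h$ and a last token $b$. Let $T$ be the set of nodes $t$ with $\gamma/(6n)\le tw\le3\lambda$ for at least one positive weight $w=w_h(j,a,b)$. There are at most $nq$ such weights, so

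$$
|T|\le L:=nq\Bigl(1+\lambda\log\frac{18n\lambda}\gamma\Bigr)=O\bigl(nq\log^2(N/\eta)\bigr). \tag{B.1}
$$

Let $x$ end in $b$, and write $A=A_h(x)$ and $R=R_h(x)$. If $A>0$, the largest summand $w$ of $A$ satisfies $A/n\le w\le A$. Hence $T$ contains every node with $\gamma/6\le tA\le3\lambda$. By Lemma 1 and $|R|\le A$,

$$
\Bigl|\frac RA-\frac1\lambda\sum_{t\in T}t\,R\,e^{-tA}\Bigr|\le\gamma .
$$

If $A=0$, both terms vanish and the inequality holds as well.

Fix a cut. The last token lies in the suffix, and on the columns that end in $b$,

$$
Re^{-tA}=(R'e^{-tA'})\,e^{-tA''}+e^{-tA'}\,(R''e^{-tA''})
$$

has rank at most two. Extend this matrix by zero to the other columns. Summing over the nodes, the last tokens and the heads gives a matrix of rank at most $2HqL=O(N\log^2(N/\eta))$. Each entry has one last token, so its error is at most $H\gamma=\eta$. ∎

## Appendix C. Proofs for Section 4

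### C.1 Covering

**Lemma C.1.** *Let $v_1,\dots,v_m$, with $m\ge2r$, span a space of dimension at most $r$. There is a set $J$ of $2r$ indices such that every $v_t$ equals $\sum_{s\in J}c_sv_s$ for some $c$ with $\|c\|_2\le1$.*

*Proof.* We may assume that the span is $\mathbb R^{r'}$ with $1\le r'\le r$. Choose $J$ to maximize the determinant of $G_J=\sum_{s\in J}v_sv_s^\top$. The maximum is positive. The claim is clear for $t\in J$.

For $t\notin J$, put $G=G_J+v_tv_t^\top$ and $\ell_s=v_s^\top G^{-1}v_s$ for $s\in J\cup\{t\}$. These $2r+1$ numbers sum to $r'$. Since $\det(G-v_sv_s^\top)=(1-\ell_s)\det G$, the choice of $J$ makes $\ell_t$ the smallest of them. Thus $\ell_t<1/2$.

Take $c_s=v_s^\top G_J^{-1}v_t$. Then $\sum_{s\in J}c_sv_s=v_t$, and by the Sherman–Morrison formula

$$
\|c\|_2^2=v_t^\top G_J^{-1}v_t=\frac{\ell_t}{1-\ell_t}\le1 .\qquad∎
$$

**Proof of Lemma 2.** The matrices $M_i$ are fixed before the sample is drawn. Fix a cut, and let $v(x)$ be the row of $x_{\le i}$ in $M_i$. For a set $J$ of $2r$ indices, let $X_J$ be the set of prompts $x$ with $v(x)=\sum_{s\in J}c_sv(y^s)$ for some $\|c\|_2\le1$. Such a vector has $\|c\|_1\le\sqrt{2r}\le B$.

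The set $X_J$ depends only on the prompts indexed by $J$. The probability that it has mass below $1-\alpha/(2n)$ and yet contains the other $m-2r$ prompts is at most $e^{-\alpha(m-2r)/(2n)}$. By Lemma C.1, some $X_J$ contains the whole sample. So the row condition at this cut holds on mass at least $1-\alpha/(2n)$, except with probability $m^{2r}e^{-\alpha(m-2r)/(2n)}$.

The same argument applies to the columns. There are fewer than $2n$ conditions, and for the stated $m$ with $C$ large,

$$
2n\,m^{2r}e^{-\alpha(m-2r)/(2n)}\le\delta .\qquad∎
$$

### C.2 Proof of Proposition 1

*Feasibility.* Let $c^i$ be the coefficients that express the row of $x_{\le i}$ in $M_i$. Replacing $M_i$ by $f$ in this identity gives

$$
|F_i(c^i,z)-f(x_{\le i}z)|\le(B+1)\eta\qquad\text{for every }z .
$$

This also holds for $i=0$. Passing from $F_i$ to $\tilde F_i$ adds at most $B\eta$. Both terms in the second constraint of (2) are therefore within $3B\eta$ of $f(x_{\le i}y^t_{>i})$, so the constraint holds.

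*Accuracy.* Now let $c^1,\dots,c^{n-1}$ be any solution. For $z\in\Sigma^{n-i}$ put

$$
\rho_i(z)=F_{i-1}(c^{i-1},x_iz)-F_i(c^i,z).
$$

This is a combination of the numbers $f(uz)$ over prefixes $u$ of length $i$. Its coefficients do not depend on $z$ and have $\ell_1$ norm at most $2B$. Let $\rho_i'$ be the same combination of the rows of $M_i$, so that $|\rho_i-\rho_i'|\le2B\eta$ everywhere.

By (2) and the tolerance of the queries, $|\rho_i(y^t_{>i})|\le8B\eta$. Hence $|\rho_i'(y^t_{>i})|\le10B\eta$ for every $t$. The column of $x_{>i}$ in $M_i$ is a combination of the sample columns with $\ell_1$ norm at most $B$. Therefore $|\rho_i'(x_{>i})|\le10B^2\eta$ and $|\rho_i(x_{>i})|\le12B^2\eta$.

These terms telescope:

$$
\sum_{i=1}^{n-1}\rho_i(x_{>i})=f(x)-F_{n-1}(c^{n-1},x_n).
$$

The prediction is within $B\eta$ of $F_{n-1}(c^{n-1},x_n)$. Its error is thus at most $12nB^2\eta$, and $B^2\le4r$. ∎

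### C.3 Proofs of Theorem 2 and the Corollaries

**Proof of Theorem 2.** By Theorem 1 we may take $r=\lceil C_0N\log^2(N/\eta)\rceil$ for an absolute constant $C_0$. Let $1/\eta=\lceil C_1nN\varepsilon^{-1}\log^2(N/\varepsilon)\rceil$. Since $n\le N$, a large enough constant $C_1$ gives $48nr\eta\le\varepsilon$. Lemma 2 and Proposition 1 then give the accuracy and the counts. The program (2) can be written with $O(nm)$ variables and constraints, with coefficients of $O(\log(N/\eta))$ bits. It is therefore solved in polynomial time. ∎

**Proof of Corollary 1.** Fix a token $b_0$. The function

$$
f_b(x)-f_{b_0}(x)=\frac{\log p(b\mid x)-\log p(b_0\mid x)}V
$$

is a layer with $2H$ heads, and the log-probabilities answer its queries. Apply Theorem 2 for each $b$ with parameters $\varepsilon/(2V)$, $\alpha/q$ and $\delta/q$. With probability at least $1-\delta$, on mass at least $1-\alpha$, all logit differences are then known within $\varepsilon/2$. Their softmax $\hat p$ satisfies $\hat p\ge e^{-\varepsilon}p$, so the total variation distance is at most $\varepsilon$. ∎

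**Proof of Corollary 2.** Encode a slate by its indicator $x\in\{0,1\}^n$. For an item $j$, give position $l$ of head $h$ the weight $u_{hl}x_l$ and the value $\pi_h\mathbf 1[l=j]$. The layer (1) then equals $p(j\mid S)$, and it is zero when $j\notin S$. Apply Theorem 2 for each $j$ with parameters $\varepsilon/n$, $\alpha/n$ and $\delta/(2n)$.

Let $Q$ be the total number of queries. Answer the empty slate by $0$, and every other slate by the frequency of $j$ among $O(\eta^{-2}\log(Q/\delta))$ sampled choices. By Hoeffding's inequality, all answers are within the tolerance except with probability $\delta/2$. ∎

## Appendix D. Proofs for Section 5

**Proof of Lemma 3.** Divide $[-1,1]$ into $2^l$ equal cells. Let $P_l(a,\cdot)$ be the piecewise linear interpolant of $b\mapsto(a+b)_+$ at their endpoints. The kernel $P_l$ has rank at most $2^l+1$. It is exact outside the cell that contains the kink $-a$, and its error inside that cell is at most $2^{-l}$. Hence

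$$
P_{l+1}(a,b)-P_l(a,b)=e_l(a)\,\tau_l(b)\,\mathbf 1[-a\text{ and }b\text{ lie in the same cell}],
$$

where $|e_l|\le2^{-l}$ and $\tau_l$ is the tent of height one on each cell.

The indicator is an identity matrix of order $2^l$. For $l\ge1$ and $\theta\le1$, it is entrywise within $\theta$ of a matrix of rank at most $k=\lceil3l/\theta^2\rceil$. To see this, take the Gram matrix of $2^l$ independent uniform vectors in $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, some entry is off by more than $\theta$ with probability at most $4^le^{-k\theta^2/2}<1$.

Let $l_1=\lceil\log_2(2/\gamma)\rceil$ and $l_0=\lceil2l_1/3\rceil$, and write

$$
P_{l_1}=P_{l_0}+\sum_{l=l_0}^{l_1-1}(P_{l+1}-P_l).
$$

In term $l$, approximate the indicator with $\theta=2^l\gamma/(2l_1)\le1$. The term changes by at most $\gamma/(2l_1)$. The resulting kernel is therefore within $\gamma/2+2^{-l_1}\le\gamma$ of $(a+b)_+$. Its rank is at most

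$$
2^{l_0}+1+\sum_{l\ge l_0}O\Bigl(\frac{l_1^3}{4^l\gamma^2}\Bigr)=O\bigl(\gamma^{-2/3}l_1^3\bigr).\qquad∎
$$

**Proof of Theorem 3.** Put $\gamma=\eta/(2H)$. Fix a unit, a last token and a cut, and define $T$ and $L$ as in (B.1) for this $\gamma$. For a prompt $x$ with that last token, let

$$
T_x=\{t\in T:\ tA'\le3\lambda\text{ and }tA''\le3\lambda\}.
$$

This set still contains every node with $\gamma/6\le tA\le3\lambda$. By Lemma 1, $(R/A)_+$ is within $\gamma$ of

$$
\sum_{t\in T_x}3\Bigl(\frac{tR'}{3\lambda}+\frac{tR''}{3\lambda}\Bigr)_+e^{-tA'}e^{-tA''}.
$$

This is also true when $A=0$, where both sides vanish.

For $t\in T_x$, both fractions lie in $[-1,1]$. Replace the ReLU by the kernel of Lemma 3 with accuracy $\gamma/(3L)$. The sum changes by at most $\gamma$. The condition $t\in T_x$ and the exponentials factor into a function of the prefix times a function of the suffix, so they do not increase the rank.

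Summing over the nodes, the last tokens and the units shows that $f$ has $\eta$-rank

$$
r=O\Bigl(HqL\,(L/\gamma)^{2/3}\log^3(L/\gamma)\Bigr)=O\bigl(N^{5/3}\eta^{-2/3}\log^7(N/\eta)\bigr).
$$

Thus $48nr\eta\le\varepsilon$ for some $\eta=\tilde\Theta(\varepsilon^3/(n^3N^5))$, and then $r=\tilde O(n^2N^5/\varepsilon^2)$. Lemma 2 and Proposition 1 complete the proof. ∎

## Appendix E. Proofs for Section 6

**A head for a conjunction.** Fix a conjunction of literals. Give a pair of a position and a token the weight $Hn/\eta$ and the value $0$ if it violates a literal. Give every other pair weight and value $1$. This head outputs $1$ when the conjunction holds, and a number in $[0,\eta/H]$ otherwise. A sum of at most $H$ such heads is within $\eta$ of the number of satisfied conjunctions, so that number is a valid answer to every query.

**Proof of Theorem 4.** *Part 1.* Choose $x^*$ uniformly from $\{0,1\}^n$ and take the conjunction that holds only at $x^*$. Answer $0$ to every query other than $x^*$. Fix the algorithm's random bits and consider its run on all-zero answers. This run queries at most $Q$ prompts. Its hypothesis is correct for at most one $x^*$, because it must be at least $3/4$ at $x^*$ and at most $1/2$ elsewhere. The success probability is therefore at most $(Q+1)/2^n$.

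*Part 2.* A $k$-junta is a sum of at most $2^k$ disjoint conjunctions. Its labels are thus valid labels for a layer with at most $2^k$ heads. Run the learner with $\varepsilon=1/5$ and round its hypothesis. Since $\varepsilon+\eta<1/2$, the result equals the junta on mass at least $1-\alpha$.

*Part 3.* For a DNF formula with $H$ terms, use one head per term. Then $(1-f)_+$ is within $\eta$ of the negation of the formula. Membership queries to the formula therefore answer the token queries, and rounding as in part 2 learns the formula. ∎
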